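# A Complexity Dichotomy for Masked and Two-Tower Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization (MF) is fitted exactly by the singular value decomposition (SVD). Many extensions, including Masked Mixture Factorization (MMF), keep its inner-product form but pass the parameters of each row and column through a fixed nonlinear map. In this paper, we determine which of these models remain tractable. Fix arbitrary sets $A,B\subseteq\mathbb R^D$ of row and column features, excluding only purely additive models. For unregularized least-squares fitting of a fully observed real matrix $X$, we prove a dichotomy. Either the model has the same closure as MF, possibly with biases, and one SVD solves it, or fitting is NP-hard even within an additive error $\varepsilon\|X\|_2^2$, where $\varepsilon>0$ depends on the model. No regularity of $A$ or $B$ is assumed. In particular, MMF with base rank $R$ and $K$ masks from any of its five standard families is NP-hard and has spurious valleys whenever $KR>K+R$. The same holds for the Hadamard decomposition whenever both ranks are fixed and at least two.

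**Keywords:** Matrix factorization, Masking mechanisms, Two-tower models, Complexity dichotomy, Identifiability

## 1 Introduction

Matrix factorization approximates a matrix $X$ by a product $UV^\top$. The problem is nonconvex, yet the SVD solves it [7] and its squared loss has no spurious local minima [2]. However, MF has two limitations: its rank cannot exceed the number of parameters per row, and its factors are determined only up to a change of basis.

Park et al. [14] address both with Masked Mixture Factorization (MMF). With $K+R$ parameters per row and column, MMF generically has rank $KR$, and it admits no infinitesimal non-diagonal rotation when the masks are held fixed. Its output is still an inner product of a row feature and a column feature. Park et al. argue that it keeps the simple training of MF, and they suggest searching for richer masks.

This raises a question about every possible design: *can any masking mechanism improve on MF and still be fitted optimally in polynomial time?* A reduction for one mask does not answer it, because the next mask may behave differently. Some nonlinear masks are in fact tractable: we show that Gaussian MMF with $K=R=2$ is solved by the SVD.

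In this paper, we answer the question for all inner-product models of fixed feature dimension. We summarize our contributions as follows:

- **Dichotomy.** Every non-additive model either has the same closure as MF with optional biases, or is NP-hard to fit by least squares (Theorem 1). If the feature sets are cones, the hard case also has spurious valleys (Theorem 2).
- **Expressivity.** For o-minimally definable feature sets, hardness follows from a dimension count. This covers MMF with standard masks when its rank exceeds its budget, and the Hadamard decomposition (Corollaries 3 and 4).
- **Identifiability.** Consider an analytic model whose feature sets are definable and affinely span $\mathbb R^D$. Unless it is NP-hard, it admits every small change of feature basis at almost every parameter (Corollary 5).

## 2 Related Work

**Tractable Factorizations.** The Eckart–Young theorem [7] solves MF, and centering extends it to row and column biases [8]. Generalized low rank models [16] allow arbitrary constraints on the rows of both factors and are usually fitted by local methods. Theorem 1 classifies the non-additive constrained models of this kind under the quadratic loss.

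**Hardness of Individual Models.** NP-hardness is known for 2-means [1], rank-one nonnegative factorization of signed matrices [9], and rank-one semi-NMF [10]. Factorization with prescribed supports is NP-hard and can have spurious valleys [13]. In 2026, Gillis et al. [12] proved hardness of rank-two entrywise power factorization, noting that the complexity of nonlinear decompositions was unexplored, and Vandaele [19] proved hardness of rank-two NMF. These last two results hold for nonnegative inputs, which ours do not address. The Hadamard decomposition has local algorithms [5, 11], but we know of no earlier fixed-rank hardness result for it or for MMF.

**Positioning against constraint satisfaction.** Our proof follows the pattern of the dichotomy for finite-valued constraint satisfaction [15], in which every intractable language expresses Max-Cut. The saturation step in Appendix A is modeled on cores and existentially closed structures [4]. Pinning a solution with heavily repeated rows and columns is also a standard device; see, for example, [12]. These theories do not apply directly here. Our domains are arbitrary and may be unbounded, every row interacts with every column, and the optimum may be approached only by diverging factors.

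## 3 Proposed Framework

We describe a model by its feature sets (Section 3.1) and compare it with the MF model obtained by dropping all nonlinear constraints (Section 3.2).

### 3.1 Two-Tower Models

A *two-tower model* is a pair of nonempty sets $A,B\subseteq\mathbb R^D$. Each row chooses a feature $a_i\in A$, each column chooses $b_j\in B$, and the output is the Gram matrix $[\langle a_i,b_j\rangle]$. Typically, $A$ and $B$ are the images of fixed maps, called towers, applied to free row and column parameters.

For each matrix size, let $\mathcal M=\mathcal M(A,B)$ be the closure of the set of outputs, and define

$$\operatorname{opt}(X)=\min_{Y\in\mathcal M}\|X-Y\|_F^2 .$$

Matrices in $\mathcal M$ have rank at most $D$. They remain in $\mathcal M$ when rows or columns are deleted, repeated, or permuted.

MMF with base mask $f$ is the model

$$A=B=\Big\{\big(\tfrac1K\,u_l\,f(\tfrac kK(l-s_k))\big)_{k\in[K],\,l\in[R]}:\ u\in\mathbb R^R,\ s\in\mathbb R^K\Big\}.\tag{1}$$

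The Hadamard decomposition with ranks $r_1,r_2$ has $A=B=\{x\otimes y:x\in\mathbb R^{r_1},y\in\mathbb R^{r_2}\}$.

A model is *additive* if $\langle a-a',b-b'\rangle=0$ for all $a,a'\in A$ and $b,b'\in B$. Its outputs have the form $\alpha_i+\beta_j$, so it models no interaction. We exclude this case.

We also assume that $A$ and $B$ both span $\mathbb R^D$. This loses nothing: we can quotient each span by its vectors orthogonal to the other span and choose dual bases.

### 3.2 Affine Relaxation

The *affine relaxation* of the model is $\mathcal L=\mathcal M(\operatorname{aff}A,\operatorname{aff}B)\supseteq\mathcal M$. We now show that it is MF with optional biases.

Let $E_A,E_B$ be the direction spaces of the affine hulls. Put $E_A^0=E_A\cap E_B^\perp$ and $E_B^0=E_B\cap E_A^\perp$, and choose any complements $E_A^1\subseteq E_A$ and $E_B^1\subseteq E_B$. The inner product pairs these complements nondegenerately, so they have a common dimension $r\ge1$. Hence there are $\bar a\in\operatorname{aff}A$ and $\bar b\in\operatorname{aff}B$ with $\bar a\perp E_B^1$ and $\bar b\perp E_A^1$. For $x_l\in E_A^l$ and $y_l\in E_B^l$,

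$$\langle\bar a+x_1+x_0,\ \bar b+y_1+y_0\rangle=c+\langle x_1,y_1\rangle+\langle x_0,\bar b\rangle+\langle\bar a,y_0\rangle,\tag{2}$$

where $c=\langle\bar a,\bar b\rangle$. This is rank-$r$ MF with offset $c$. It has free row biases exactly when $E_A^0\ne0$, and free column biases exactly when $E_B^0\ne0$.

For a matrix $Y$, obtain $Y^\circ$ by subtracting $c$, centering the rows if there are row biases, and centering the columns if there are column biases. Then $\mathcal L=\{Y:\operatorname{rank}Y^\circ\le r\}$. Centering is an orthogonal projection, so

$$\|X-Y\|_F^2=\|(X-X^\circ)-(Y-Y^\circ)\|_F^2+\|X^\circ-Y^\circ\|_F^2.\tag{3}$$

Thus, the minimizers over $\mathcal L$ are obtained by adding a best rank-$r$ approximation of $X^\circ$ to $X-X^\circ$.

## 4 Theoretical Analysis

We first state the dichotomy (Section 4.1). We then apply it to expressivity (Section 4.2) and identifiability (Section 4.3).

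### 4.1 Tractability

**Theorem 1.** *Fix any non-additive two-tower model.*

*(i) If $\mathcal M=\mathcal L$ for all matrix sizes, then $\operatorname{opt}(X)=\sum_{l>r}\sigma_l(X^\circ)^2$, and one SVD gives an optimal matrix in $\mathcal M$.*

*(ii) Otherwise, there is $\varepsilon>0$ such that, given a rational matrix $X$ and a rational number $\tau$, it is NP-hard to distinguish*

$$\operatorname{opt}(X)\le\tau\qquad\text{from}\qquad\operatorname{opt}(X)\ge\tau+\varepsilon\|X\|_2^2 .$$

Proof. See Appendices A–C. □

Here $\|\cdot\|_2$ is the spectral norm. The reduction uses finitely many rational constants that depend only on the model, so the feature sets need not even be computable. If $0\in A$, the explained energy $\|X\|_F^2-\operatorname{opt}(X)$ lies in $[0,D\|X\|_2^2]$. In case (ii), it therefore has no polynomial-time approximation scheme unless P = NP.

The same construction gives an unconditional obstruction to local training.

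**Theorem 2.** *In case (ii), suppose that $A$ and $B$ are closed under multiplication by positive scalars. Then there are a matrix $X$, a number $\beta>0$, and a nonempty relatively open set $O\subseteq\mathcal M$ with the following property. Along every continuous path in $\mathcal M$ that starts in $O$ and does not increase the loss, the loss stays at least $\operatorname{opt}(X)+\beta$.*

Proof. See Appendix A. □

### 4.2 Expressivity

We call $A$ and $B$ *definable* if they belong to a common o-minimal expansion of the real field [17]. This includes semialgebraic sets and sets described with the exponential and restricted analytic functions [18].

**Corollary 3.** *A non-additive model with definable spanning feature sets is in case (ii) whenever $\dim A<\dim\operatorname{aff}A$ or $\dim B<\dim\operatorname{aff}B$.*

**Corollary 4.** *Theorem 1(ii) and Theorem 2 apply to the following models:*

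*(a) MMF with Gaussian, sine, sigmoid, tanh, or triangle masks, for all fixed $K,R$ with $KR>K+R$;*

*(b) the Hadamard decomposition, for all fixed $r_1,r_2\ge2$.*

*In contrast, Gaussian MMF with $K=R=2$ has the same closure as rank-four MF.*

Proof of both corollaries. See Appendix D. □

For Gaussian masks and $K,R\ge2$, hardness thus begins exactly when the rank $KR$ exceeds the budget $K+R$.

### 4.3 Identifiability

**Corollary 5.** *Let $A,B$ be definable with affine hull $\mathbb R^D$, and let them be the images of real-analytic towers on connected open sets. Suppose that the model is in case (i). Then, for almost every choice of row and column parameters and every $C\in\mathrm{GL}_D$ sufficiently close to the identity, there are nearby parameters with features $Ca_i$ and $C^{-\top}b_j$.*

Proof. See Appendix D. □

Within this class, a design that generically rules out some small changes of feature basis is therefore NP-hard. All parameters may vary here, whereas the identifiability theorem of [14] holds the masks fixed.

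## 5 Conclusion

In this paper, we prove a computational converse to the Eckart–Young theorem. Unless P = NP, MF with optional biases is, up to closure, the only non-additive two-tower model that can be fitted optimally in polynomial time. The result concerns worst-case signed inputs and the unregularized squared loss, so it is compatible with the good empirical performance of MMF. Open directions include regularized objectives, trainable weights shared across rows, and decoders of unbounded rank.

## A Proofs of Theorems 1 and 2

Theorem 1(i) follows from Eq. (3). From now on, assume $\mathcal M\ne\mathcal L$.

**Saturation.** Call a pair of subsets of $\mathbb R^D$ *valid* if all its finite Gram matrices lie in $\mathcal M$. Validity is preserved by unions of chains and by closure. By Zorn's lemma, $(A,B)$ is contained in a maximal valid pair. This pair is closed, spanning, and non-additive, and it defines the same $\mathcal M$. Its sets are not both affine subspaces, since otherwise $\mathcal L\subseteq\mathcal M$.

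In Appendices A–C, we replace $(A,B)$ by this pair and apply the notation of Section 3.2 to it. Maximality gives the following property and its counterpart for columns.

**(S)** For every $a\notin A$, there are finite $S\subseteq A$ and $T\subseteq B$ such that the Gram matrix of $(S\cup\{a\},T)$ is not in $\mathcal M$.

**Notation.** A *weighted matrix* has row weights $p_i>0$ and column weights $q_j>0$. We write $\langle X,Y\rangle=\sum p_iq_jX_{ij}Y_{ij}$ and $\|X\|^2=\langle X,X\rangle$. Singular values and $\|X\|_{\rm op}$ refer to $[\sqrt{p_iq_j}X_{ij}]$. Section 3.2 holds unchanged with weighted means. Put

$$\mathcal F(Y)=\|Y\|^2-2\langle X,Y\rangle .$$

For a cubic graph $G$ on $[N]$, with parallel edges allowed, let $\operatorname{val}(x)$ be the average of $x_kx_l$ over its edges $kl$.

**Proposition 6.** *For every $\gamma\in(0,1)$, there are constants $c_0$ and $\kappa>0$, and a weighted matrix $X_G$ for each cubic graph $G$, with the following properties.*

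*(P1) For each $x\in\{\pm1\}^N$, some $Y^x\in\mathcal M$ satisfies $\mathcal F(Y^x)\le c_0+\kappa(\operatorname{val}(x)+\gamma)$.*

*(P2) On $\{Y\in\mathcal M:\mathcal F(Y)\le c_0+2\kappa\}$, there is a continuous map $\xi$ into $[-1,1]^N$ with $\xi(Y^x)=x$ and*

$$\mathcal F(Y)\ge c_0+\kappa(\operatorname{val}(\xi(Y))-\gamma).$$

*(P3) There are $O(N)$ rows and columns, of total weight $O(1)$. Each weight is $\theta$ or $\theta/N$, with $\theta$ from a fixed finite list. The matrix $X_G$ is a fixed finite real linear combination of integer matrices of weighted operator norm $O(1)$. These integer matrices and the assignment of weights are computable in polynomial time.*

Appendix B proves the proposition when one feature set is nonconvex. Appendix C proves it when both are convex. We now derive the theorems.

**Proof of Theorem 1(ii).** There are constants $0<\beta_1<\beta_2\le1$ such that it is NP-hard to distinguish cubic graphs whose maximum cut contains at least a fraction $\beta_2$ of the edges from those where it contains at most a fraction $\beta_1$ [3]. Apply Proposition 6 with $\gamma=(\beta_2-\beta_1)/4$.

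The function $\operatorname{val}$ is multilinear, so its minimum on $[-1,1]^N$ is $1-2\beta_G$, where $\beta_G$ is the maximum cut fraction. Hence

$$\big|\min\nolimits_{\mathcal M}\mathcal F-c_0-\kappa(1-2\beta_G)\big|\le\kappa\gamma .$$

*Step 1: Rounding.* The set $\mathcal M$ contains a constant matrix of norm $O(1)$, and $|\langle X_G,Y\rangle|\le\sqrt D\,\|X_G\|_{\rm op}\|Y\|$ on $\mathcal M$. Thus, minimizers have norm $O(1)$, also after a small change of the constants in (P3). Replacing those constants by rationals with relative error $\delta$ changes $\mathcal F$ by $O(\delta)$ on such matrices, uniformly in $G$. Fix $\delta$ so that the minimum changes by at most $\kappa\gamma$. The minima for the two kinds of graphs are then separated by a fixed interval of length $\kappa(\beta_2-\beta_1)$.

*Step 2: Removing weights.* Choose a fixed integer $M$ such that all $MNp_i$ and $MNq_j$ are integers. Repeat each row and column that many times to obtain $X$. With the column features fixed, all copies of a row can use the feature of the best copy without increasing the loss. The same then holds for columns. Therefore,

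$$\operatorname{opt}(X)=\|X\|_F^2+(MN)^2\min\nolimits_{\mathcal M}\mathcal F,\qquad\|X\|_2=O(N).$$

A fixed rational number inside the separating interval now gives $\tau$, with a gap of order $N^2$. □

**Proof of Theorem 2.** Let $G$ be the cube graph on $\{0,1\}^3$, and let $x^*_i=(-1)^{i_1+i_2}$. Then $\operatorname{val}(x^*)=-1/3$, while $\min\operatorname{val}=-1$. Since $\partial_i\operatorname{val}(x^*)=-x_i^*/12$, the point $x^*$ is a strict local minimum on $[-1,1]^8$.

Choose a small closed relative ball $U$ around $x^*$ and $\gamma\in(0,1/6)$ such that $\operatorname{val}\ge-1/3$ on $U$ and $\operatorname{val}\ge-1/3+4\gamma$ on its relative boundary. Apply Proposition 6 and put

$$O=\{Y\in\mathcal M:\ \mathcal F(Y)<c_0+\kappa(-\tfrac13+2\gamma),\ \xi(Y)\in\operatorname{int}U\},$$

with the interior taken in $[-1,1]^8$. This set is relatively open and contains $Y^{x^*}$.

Along a non-increasing path from $O$, (P2) gives $\operatorname{val}(\xi)<-1/3+3\gamma$, so $\xi$ stays in $U$. Hence $\mathcal F\ge c_0+\kappa(-1/3-\gamma)$, which exceeds the minimum by at least $\kappa/3$. Finally, scaling rows by $\sqrt{p_i}$ and columns by $\sqrt{q_j}$ preserves $\mathcal M$ and removes the weights. □

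## B Proof of Proposition 6: Nonconvex Case

After transposing if necessary, assume that $A$ is nonconvex. We encode each vertex by a choice between two equally good row features.

Fix bases $S\subseteq A$ and $T\subseteq B$ of $\mathbb R^D$. For $q\in\mathbb R_{>0}^T$, put

$$\Phi_q(a)=\sum_{t\in T}q_t\langle a,t\rangle^2,\qquad\Psi(b)=\sum_{s\in S}\langle s,b\rangle^2,\qquad\psi_{q,y}(a)=\Phi_q(a)-2\langle a,y\rangle .$$

Call a vector $x$ *visible* if $\langle x,\cdot\rangle$ is nonconstant on $B$. Since $B$ spans, the invisible vectors form a subspace of dimension at most one. We use the following lemmas.

**Lemma 7.** *Some $\psi_{q,y}$ has two minimizers on $A$ whose difference is visible.*

Proof. The Bunt–Motzkin theorem states that a nonempty closed subset of Euclidean space is convex if every point has a unique nearest point in it [6, Chapter 12]. Hence some $\psi_{q,y}$ has distinct minimizers on $A$.

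Suppose that the lemma fails. Then there is a vector $e$ with $\langle e,b\rangle=1$ on $B$, and the minimizers of every $\psi_{q,y}$ lie on a line parallel to $e$. By strict convexity, there are at most two, and the open segment between them misses $A$.

Fix $t_0\in T$ and write $y=w+\theta t_0$ with $w\in e^\perp$. Consider any $(q^*,w^*,\theta^*)$ with two minimizers. Surround them by small closed balls $U^\pm$ such that $\langle\cdot,t_0\rangle$ is larger everywhere on $U^+$ than anywhere on $U^-$. For nearby parameters, all minimizers lie in these balls. The difference

$$\min_{A\cap U^+}\psi_{q,y}-\min_{A\cap U^-}\psi_{q,y}$$

is continuous and strictly decreasing in $\theta$. On a product of small balls around $q^*$ and $w^*$, it therefore has a continuous zero $\theta(q,w)$. At this zero there are exactly two minimizers $a^\pm=m\pm\tau e$, with $\tau>0$. By uniqueness in each ball, they depend continuously on $(q,w)$.

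Let $\tilde a^\pm$ be the minimizers at a second such parameter, and let $\varphi=\tilde\psi-\psi$ be the change in the objective. Optimality gives $\varphi(\tilde a^\mp)\le\varphi(a^\pm)$, so

$$\varphi(\tilde a^-)-\varphi(a^-)\le\varphi(a^+)-\varphi(a^-)\le\varphi(a^+)-\varphi(\tilde a^+).$$

Write $\delta q,\delta w,\delta\theta$ for the parameter changes. By continuity of the minimizers, both outer terms are $o(|\delta q|+|\delta w|+|\delta\theta|)$. The middle term equals $4\tau(\sum_t\delta q_t\langle m,t\rangle-\delta\theta)$. Thus, $\theta$ is differentiable, with

$$\nabla_w\theta=0,\qquad\partial\theta/\partial q_t=\langle m,t\rangle .$$

The first identity shows that $\theta$ is independent of $w$. The second then shows the same for $m$. The midpoint $m$ determines $\tau$, because the open segment misses $A$.

Consequently, the set of $w\in e^\perp$ for which the two original points both minimize $\psi_{q^*,w+\theta^*t_0}$ is open: the argument applies at each of its points. It is also closed and nonempty, so it equals $e^\perp$. For each $a\in A$, the linear function $\langle a-a^+,w\rangle$ is therefore bounded above on $e^\perp$. Hence $A\subseteq a^++\mathbb Re$ and the model is additive, a contradiction. □

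Fix $(q^0,y^0)$ from Lemma 7. A *link* uses two column features $\mathbf b=(b_1,b_2)$ and has cost

$$\ell_\lambda(x;\mathbf b)=\Psi(b_1)+\Psi(b_2)-2\lambda\langle x,b_1-b_2\rangle .$$

For vertex states $z=(a,a',\mathbf b)$ and $\tilde z=(\tilde a,\tilde a',\tilde{\mathbf b})$, and an edge state $\zeta=(z,\tilde z,\mathbf b')$, define

$$\begin{aligned}V(z)&=\Phi_q(a-m)+\Phi_q(a'-m')+\mu\,\ell_\lambda(a-a';\mathbf b),\\H(\zeta)&=V(z)+V(\tilde z)+\mu\nu\,\ell_{\lambda'}(a-\tilde a;\mathbf b')-h .\end{aligned}$$

**Lemma 8.** *There are $\lambda,\lambda',\nu>0$ such that the following holds for every sufficiently small $\mu>0$. One can choose $q\ge q^0$, vectors $m,m'$, numbers $h$ and $\kappa_1>0$, states $z^\pm\in A^2\times B^2$ with first components $a^\pm$, and a continuous $\chi:\mathbb R^D\to[-1,1]$ with $\chi(a^\pm)=\pm1$, so that:*

*(G1) $\min_{\mathbf b'\in B^2}H(z^s,z^{s'},\mathbf b')=\kappa_1ss'$ for $s,s'\in\{\pm1\}$.*

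*(G2) $H(\zeta)>\kappa_1(\chi(a)\chi(\tilde a)-\gamma)$ whenever all row features lie in $A$ and all column features lie in $B$.*

*(G3) The quadratic part of $H$ is positive definite.*

Proof. Let $L_\lambda(x)=\min_{\mathbf b\in B^2}\ell_\lambda(x;\mathbf b)$. This function is even, concave, and continuous, and it grows at most quadratically. It equals $L_\lambda(0)$ at invisible vectors. For a fixed visible $x$, it tends to $-\infty$ as $\lambda\to\infty$, while $L_\lambda(0)$ does not depend on $\lambda$.

*Step 1: Selecting two states.* Starting from $Z_{-1}=A^2$, we define $Z_l=\operatorname{argmin}_{Z_{l-1}}g_l$ for the following functions of $(a,a')$.

1. Take $g_0=\psi_{q^0,y^0}(a)+\psi_{q^0,y^0}(a')$. Then $Z_0$ is compact.
2. Take $g_1=L_\lambda(a-a')$, with $\lambda$ so large that $\min_{Z_0}g_1<L_\lambda(0)$. Every pair in $Z_1$ then has a visible difference.
3. For each $t\in T$, take $\langle a+a',t\rangle$ and then $\langle a,t\rangle^2+\langle a',t\rangle^2$.

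The resulting set is nonempty and invariant under swapping $a$ and $a'$. On it, $a+a'$ is constant and each $\langle a,t\rangle$ takes at most two values. Its first components are therefore vertices of a box, and two of them have a visible difference.

All these points are vertices of their convex hull. The graph of a polytope is connected, so some edge $[a^+,a^-]$ has a visible direction. Take the last function $g_k$ to be a linear function of $a$ minimized exactly on this edge. Then $Z_k$ consists of two pairs. Adding optimal link columns to them gives $z^\pm$.

*Step 2: Combining the objectives.* Choose $\lambda'$ with $L_{\lambda'}(a^+-a^-)<L_{\lambda'}(0)$. Then $L_{\lambda'}(a^s-a^{s'})=h_0+\kappa_0ss'$ for some $h_0$ and $\kappa_0>0$. Choose any $\chi$ as in the statement. The function

$$J_{k+1}=L_{\lambda'}(a-\tilde a)-h_0-\kappa_0(\chi(a)\chi(\tilde a)-\gamma)$$

is positive on $Z_k^2$. For $l=k,\dots,0$, set

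$$J_l=g_l(a,a')+g_l(\tilde a,\tilde a')-2\min\nolimits_{Z_{l-1}}g_l+\mu_lJ_{l+1}.$$

The part preceding $\mu_lJ_{l+1}$ is nonnegative on $Z_{l-1}^2$ and vanishes exactly on $Z_l^2$. Thus, if $J_{l+1}>0$ on $Z_l^2$, then $J_l>0$ on $Z_{l-1}^2$ for every sufficiently small $\mu_l>0$. For $l\ge1$, this follows from compactness. For $l=0$, we also use that $g_0$ is a coercive quadratic and $J_1$ grows at most quadratically.

Put $\mu=\mu_0$, $\nu=\mu_1\cdots\mu_k$, and $\kappa_1=\mu\nu\kappa_0$. The functions $g_2,\dots,g_k$ only increase the weights $q_t$ and add linear terms. After completing squares,

$$J_0=\min_{\text{columns}}H-\kappa_1(\chi(a)\chi(\tilde a)-\gamma)$$

for suitable $q,m,m',h$. Positivity of $J_0$ gives (G2), and its value $\kappa_1\gamma$ on $Z_k^2$ gives (G1). Finally, $\ell_\lambda(x;\mathbf b)\ge\frac12(\Psi(b_1)+\Psi(b_2))-C\lambda^2|x|^2$ and $q\ge q^0$, so (G3) holds for small $\mu$. □

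We now prove Proposition 6. We choose $\mu$ first, then the anchors, and finally a small $\eta>0$. All choices are independent of $G$.

**Step 1: Anchors.** Let $A^\epsilon=\{a:\operatorname{dist}(a,A)<\epsilon\text{ or }|a|>1/\epsilon\}$, and define $B^\epsilon$ likewise. For some $\epsilon>0$,

$$H(\zeta)-\epsilon|\zeta|^2\ge\kappa_1(\chi(a)\chi(\tilde a)-\gamma)\tag{4}$$

whenever the features of $\zeta$ lie in $A^\epsilon$ and $B^\epsilon$. Otherwise, counterexamples with $\epsilon\to0$ would be bounded by (G3), and a limit point would violate (G2).

The complement of $A^\epsilon$ is compact and disjoint from $A$. Apply (S) at each of its points. Since $\mathcal M$ is closed, each excluded Gram matrix stays excluded under small perturbations of its vectors. Take a finite subcover, and do the same for $B$. We obtain finite *anchor sets* $S\subseteq S^*\subseteq A$ and $T\subseteq T^*\subseteq B$ and a number $\delta>0$ with the following property.

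**(A)** If $[\langle\hat a_i,\hat b_j\rangle]\in\mathcal M$ and its row and column vectors include points within $\delta$ of every point of $S^*$ and $T^*$, respectively, then all $\hat a_i\in A^\epsilon$ and all $\hat b_j\in B^\epsilon$.

**Step 2: The instance.** Include one row for each $s\in S^*$ and one column for each $t\in T^*$. The weights are $1$ on $S$, $q_t$ on $T$, and $\eta^{1/4}$ on the remaining anchors. Add the following *light* rows and columns:

- for each vertex, two rows of weight $2\eta/N$ and two columns of weight $2\eta\mu/N$;
- for each edge, two columns of weight $2\eta\mu\nu/(3N)$.

These carry the vertex and edge states. Set $X_G=X_0+X_1+\Delta$, where the three terms have disjoint supports:

- $X_0$ has entries $\langle s,t\rangle$ on the anchor block.
- $X_1$ has entries $\langle m,t\rangle$ and $\langle m',t\rangle$ between the two rows of each vertex and the anchor column $t$. Thus, $\|X_1\|=O(\sqrt\eta)$.
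- $\Delta$ has the block $\frac{\lambda N}{2\eta}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on the rows and columns of each vertex. For each edge, it has the same block with $\lambda'$, on the first rows of the two endpoints and the columns of the edge.

Property (P3) is immediate. The matrix $\Delta$ has boundedly many nonzero entries in each row and column, and its weighted entries are $O(\sqrt\mu)$, independently of $\eta$ and $N$. Also, $\sigma_D(X_0)$ is at least the positive $D$-th singular value of its $S\times T$ block with weights $1$ and $q^0$. We can therefore fix $\mu$ at the outset so that $2\|\Delta\|_{\rm op}\le\sigma_D(X_0)$.

Put $\kappa=\eta\kappa_1$ and $c_0=\eta h-\|X_0+X_1\|^2$. These do not depend on $G$, and

$$\mathcal F(Y)-c_0=\|X_0+X_1-Y\|^2-2\langle\Delta,Y\rangle-\eta h.\tag{5}$$

**Step 3: Proof of (P1).** Give each anchor its own feature, give vertex $k$ the state $z^{x_k}$, and choose the edge columns as in (G1). The weights make Eq. (5) equal to $\eta$ times the average of $H$ over the edges, up to two errors. The additional anchors contribute $O(\eta^{5/4})$, and the squared entries of $Y^x$ in the light block contribute $O(\eta^2)$. By (G1), property (P1) holds for small $\eta$.

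**Step 4: Proof of (P2).** The matrix $X_0$ is a best rank-$D$ approximation of $X_0+2\Delta$. Hence every $Y\in\mathcal M$ satisfies

$$4\langle\Delta,Y\rangle\le\|X_0-Y\|^2 .$$

Together with Eq. (5), this shows that $\mathcal F(Y)\le c_0+2\kappa$ implies $\|X_0-Y\|=O(\sqrt\eta)$. Every anchor entry of $Y$ is then within $O(\eta^{1/4})$ of its target.

In particular, the $S\times T$ block of $Y$ is invertible. There is thus a unique factorization $Y=[\langle\hat a_i,\hat b_j\rangle]$ in $\mathbb R^D$ with $\hat b_t=t$ for $t\in T$, and it is continuous in $Y$. Its anchor vectors tend to the anchors uniformly as $\eta\to0$, so (A) applies.

Let $\zeta_e$ be the resulting state of edge $e$. In the squared norm in Eq. (5), keep only the light rows against $T$ and the light columns against $S$. The former give $\Phi_q$ exactly. The latter give $\sum_{s\in S}\langle\hat a_s,\cdot\rangle^2$, which tends to $\Psi$. For small $\eta$, therefore,

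$$\mathcal F(Y)-c_0\ge\eta\operatorname*{avg}_e\big(H(\zeta_e)-\epsilon|\zeta_e|^2\big).$$

Define $\xi_k(Y)$ by applying $\chi$ to the first row vector of vertex $k$. Then $\xi(Y^x)=x$, and Eq. (4) gives (P2). □

## C Proof of Proposition 6: Convex Case

Now $A$ and $B$ are convex, and we may assume that $A$ is not affine. We create a repeated singular value at the truncation point of the SVD. The boundary of $A$ then confines the nearly optimal solutions to approximately a cube.

Convexity implies that

$$\Pi Y\Pi'^\top\in\mathcal M\quad\text{for all }Y\in\mathcal M\text{ and all row-stochastic }\Pi,\Pi'.\tag{6}$$

The lineality space $\Lambda=\{d:A+\mathbb Rd\subseteq A\}$ is a proper subspace of $E_A$. Since $A$ is closed and convex, it contains no line with direction outside $\Lambda$.

Let $\mathcal C_B$ be the convex cone generated by the forms $\langle\cdot,t\rangle^2$ with $t\in B$, and define $\mathcal C_A$ likewise. These cones have nonempty interior. Otherwise, a nonzero quadratic form would vanish on $B$, say, and hence on the full-dimensional cone generated by $B$. Interior forms are positive definite.

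**Lemma 9.** *There are $\Phi\in\operatorname{int}\mathcal C_B$ and $\Psi\in\operatorname{int}\mathcal C_A$ such that the pairing $\langle\cdot,\cdot\rangle$ between the Euclidean spaces $(E_A,\Phi)$ and $(E_B,\Psi)$ has a simple largest singular value whose left singular vector lies outside $\Lambda$.*

Proof. Start with any interior forms. By non-additivity, the largest singular value is positive; call it $1/\sigma$. The function

$$\Gamma(x)=\sigma^2\max\{\langle x,y\rangle^2:y\in E_B,\ \Psi(y)=1\}$$

is a quadratic form, and $\Phi-\Gamma$ is singular and positive semidefinite on $E_A$. Add a small semidefinite form to it so that its kernel becomes a line. Then compose it with a linear map near the identity so that this line leaves $\Lambda$. Extend the total change to $\mathbb R^D$ and add it to $\Phi$. If the change is small, $\Phi$ remains interior and has the required property. □

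Put $\delta=\gamma/10$. Below, we choose the anchors, then a small $\eta>0$, and finally a small $\mu>0$, all independently of $G$.

**Step 1: A forbidden matrix.** Take orthonormal singular vectors $d_l,d'_l$ of the pairing, with

$$\langle d_l,d'_l\rangle=1/\sigma_l,\qquad\sigma_1\ge\dots\ge\sigma_{r-1}>\sigma_r=\sigma .$$

Write $d=\sigma d_r$, $d'=\sigma d'_r$, $u(a)=\langle a,d_r'\rangle$, and $v(b)=\langle d_r,b\rangle$. Then $u(d)=v(d')=1$. The function

$$\phi_0(a,b)=\langle a,b\rangle-\sigma u(a)v(b)$$

is unchanged when $a$ moves along $d$ or $b$ moves along $d'$.

A line in direction $d$ through a relative interior point of $A$ meets $A$ in an interval of positive length with an endpoint. After reversing both singular vectors if necessary, this is the upper endpoint. Let $b_0$ be a relative interior point of $B$. For small $\rho>0$, we can therefore choose $a_0$ so that

$$a_0\pm\rho d\in A,\qquad b_0\pm\rho d'\in B,\qquad a^\dagger:=a_0+(1+\delta)\rho d\notin A .$$

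By (S), there are finite $S\subseteq A$ and $T\subseteq B$ such that the Gram matrix $Z$ of $(S\cup\{a^\dagger\},T)$ lies outside $\mathcal M$. Enlarge these sets so that $a_0\in S$, $b_0\in T$, and

$$\Psi=\sum_{s\in S}p_s\langle s,\cdot\rangle^2,\qquad\Phi=\sum_{t\in T}q_t\langle\cdot,t\rangle^2$$

with all weights positive. To do so, subtract small multiples of the required terms from the interior forms and expand the remainders. The enlarged matrix $Z$ still has positive distance from $\mathcal M$.

**Step 2: The instance.** Take anchor rows $S$ with weights $p_s$. Move weight $\eta$ from $a_0$ to $2N$ light rows $(k,\pm)$, each of weight $\eta/(2N)$. An anchor has itself as its *type*, and every light row has type $a_0$. Treat the columns in the same way, using $b_0$.

Let $Y_0$ be the matrix of values of $\phi_0$ on types, and let $\mathbf u_0$ list the values of $u$ on row types. For $k\in[N]$, let $\mathbf u_k$ equal $\pm\sqrt{N/\eta}$ on the rows $(k,\pm)$ and zero elsewhere. Define $\mathbf v_0,\dots,\mathbf v_N$ likewise. Both families are orthonormal in the weighted inner products, and for $k\ge1$ their members are orthogonal to all functions of type.

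With $\mathrm{Adj}$ the adjacency matrix of $G$, define

$$X_0=Y_0+\sigma(1+\eta\rho^2)\sum_{k=0}^N\mathbf u_k\mathbf v_k^\top,\qquad W=\frac13\sum_{k,l=1}^N\mathrm{Adj}_{kl}\,\mathbf u_k\mathbf v_l^\top,\qquad X_G=X_0-\mu W .$$

Then $\|W\|_{\rm op}\le1$, and (P3) holds. Write $\mathcal F=\mathcal F_0+2\mu\langle W,\cdot\rangle$, where $\mathcal F_0$ is the objective for $X_0$.

Apply Eq. (2) with $E_A^1=\operatorname{span}\{d_l\}$ and $E_B^1=\operatorname{span}\{d_l'\}$. The functions $\langle\cdot,d'_l\rangle$ are orthonormal on the weighted rows. If there are column biases, they also have mean zero, because $d_l'$ is $\Psi$-orthogonal to $E_B^0$. The same holds for the columns.

Hence the nonzero singular values of $X_0^\circ$ are $\sigma_1,\dots,\sigma_{r-1}$ and $N+1$ copies of $\sigma(1+\eta\rho^2)$. For small $\eta$, the repeated value is strictly the smallest. By Eq. (3), the minimizers of $\mathcal F_0$ over $\mathcal L$ are exactly

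$$Y(z)=Y_0+\sigma\Big(\sum_{k=0}^Nz_k\mathbf u_k\Big)\Big(\sum_{k=0}^Nz_k\mathbf v_k\Big)^\top,\qquad|z|^2=1+\eta\rho^2.\tag{7}$$

Their common value $c_0$ is independent of $G$, as we see by taking $z_1=\dots=z_N=0$.

For $k\ge1$, write $z_k=\rho\sqrt{\eta/N}\,y_k$, and let $\|y\|_N^2=N^{-1}\sum_ky_k^2$. With $\kappa=2\mu\sigma\eta\rho^2$, we have

$$z_0^2+\eta\rho^2\|y\|_N^2=1+\eta\rho^2,\qquad2\mu\langle W,Y(z)\rangle=\kappa\operatorname{val}(y).\tag{8}$$

Take $z_0=1$ and $y=x\in\{\pm1\}^N$. Then $Y(z)$ is the Gram matrix of the anchors and the features $a_0\pm\rho x_kd$ and $b_0\pm\rho x_kd'$. Call it $Y^x$. It lies in $\mathcal M$, and Eq. (8) proves (P1).

**Step 3: Stability.** Let $Y\in\mathcal M$ satisfy $\mathcal F(Y)\le c_0+2\kappa$. Then $\|Y\|=O(1)$, so $\mathcal F_0(Y)\le c_0+O(\mu)$. We claim that

$$\|Y-Y(z)\|\le\epsilon\tag{9}$$

for some $z$ as in Eq. (7), where $\epsilon\to0$ as $\mu\to0$, uniformly in $G$.

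By Eq. (3), it suffices to treat $Y^\circ$, which has rank at most $r$. Project its column space onto $\operatorname{span}\{\mathbf u_k\}$ and its row space onto $\operatorname{span}\{\mathbf v_k\}$. The coefficient vectors lie in a common nonzero subspace of $\mathbb R^{N+1}$ of dimension at most $2r$. On each side, add the $r-1$ leading singular directions of $X_0^\circ$ and at most $r$ null directions.

In suitable orthonormal bases, $Y^\circ$ is then supported on a diagonal block of $X_0^\circ$ with at most $4r$ rows and columns. This block contains the $r$ largest singular values and has one of finitely many forms, independently of $G$. Compactness in these fixed dimensions proves Eq. (9). Since $Y(-z)=Y(z)$, we take $z_0\ge0$.

**Step 4: Confinement to the cube.** Let $\omega_k=\max\{|y_k|-1-\delta,0\}$. We show that $\|\omega\|_N\le\delta$. Suppose otherwise; we will average rows and columns of $Y$ to approximate $Z$.

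Let $\bar\omega=N^{-1}\sum_k\omega_k$. Let $\pi^\pm$ be the probability vector with mass $\omega_k/(N\bar\omega)$ on the row $(k,\pm\operatorname{sign}y_k)$. Under $\pi^\pm$, the average of $\mathbf u=\sum_kz_k\mathbf u_k$ is $z_0u(a_0)\pm h$, where

$$h=\rho\big(1+\delta+\|\omega\|_N^2/\bar\omega\big)\ge\rho(1+\delta+\|\omega\|_N)\ge\rho\max\{1,\|y\|_N\}.$$

Write $\|\pi\|_*^2=\sum_i\pi_i^2/p_i$. Then $\|\pi^\pm\|_*=\sqrt{2/\eta}\,\|\omega\|_N/\bar\omega$. Using Eq. (8) and $|1-z_0|\le|1-z_0^2|$, we obtain

$$\frac{|1-z_0|}{h}\le\eta\rho\max\{1,\|y\|_N\}=O(\sqrt\eta),\qquad\frac{\|\pi^\pm\|_*}{h}\le\frac{\sqrt{2/\eta}}{\rho\delta}.\tag{10}$$

For each $s\in S$, let $e_s$ be the point mass on the anchor row $s$, and define

$$\pi_s=(1-\theta_s)e_s+\theta_s\pi^\pm,\qquad\theta_s=|(1-z_0)u(s)|/h=O(\sqrt\eta),$$

where the sign is that of $(1-z_0)u(s)$. Under $\pi_s$, the average of $\mathbf u$ is $u(s)+O(\sqrt\eta)$, and the type equals $s$ with probability $1-O(\sqrt\eta)$. Also define

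$$\pi_\dagger=(1-\theta)\pi_{a_0}+\theta\pi^+,\qquad\theta=(1+\delta)\rho/h\le1 .$$

By Eq. (10), the average of $\mathbf u$ under $\pi_\dagger$ is $u(a^\dagger)+O(\sqrt\eta)$. Its type equals $a_0$ with probability $1-O(\sqrt\eta)$, and $\phi_0(a_0,\cdot)=\phi_0(a^\dagger,\cdot)$.

Let $\Pi$ have the rows $\pi_s$ and $\pi_\dagger$. Construct $\Pi'$ in the same way for the columns $T$, without an extra row. Then

$$\Pi\,Y(z)\,\Pi'^\top=Z+O(\sqrt\eta)$$

entrywise. Every coefficient of $\pi^\pm$ above is $O(1/h)$. By Eq. (10), all rows of $\Pi$ and $\Pi'$ therefore have $*$-norm at most a constant $C_\eta$ independent of $G$ and $\mu$. The Cauchy–Schwarz inequality and Eq. (9) give

$$\Pi Y\Pi'^\top=Z+O(\sqrt\eta)+O(C_\eta^2\epsilon).$$

The left side lies in $\mathcal M$ by Eq. (6). Choosing first $\eta$ and then $\mu$ small contradicts $\operatorname{dist}(Z,\mathcal M)>0$.

**Step 5: Proof of (P2).** By Step 4, $y$ is within $2\delta$ of $[-1,1]^N$ in $\|\cdot\|_N$. Equation (8) then gives $|1-z_0|=O(\eta)$. Define $\xi_k(Y)$ by clipping

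$$\frac{\langle\mathbf u_k\mathbf v_0^\top,Y\rangle}{\sigma\rho\sqrt{\eta/N}}$$

to $[-1,1]$. This map is continuous. At $Y(z)$, the quantity before clipping equals $z_0y_k$, so $\xi(Y^x)=x$. For small $\eta$ and then small $\mu$, Bessel's inequality gives

$$\|\xi(Y)-y\|_N\le2\delta+O(\eta)+\frac{\epsilon}{\sigma\rho\sqrt\eta}\le3\delta .$$

Since $G$ is cubic,

$$|\operatorname{val}(y)-\operatorname{val}(\xi)|\le\|y-\xi\|_N(\|y\|_N+\|\xi\|_N)\le9\delta .$$

Finally, $\mathcal F_0(Y)\ge c_0$, and $Y-Y(z)$ has rank at most $2D$. Therefore,

$$\mathcal F(Y)\ge c_0+\kappa(\operatorname{val}(\xi(Y))-9\delta)-2\mu\sqrt{2D}\,\epsilon .$$

For small $\mu$, we have $2\mu\sqrt{2D}\,\epsilon\le\kappa\delta$. This proves (P2). □

## D Proofs of Corollaries 3–5

We return to the original feature sets. We use the following facts about definable sets [17, Chapter 4]. Closure preserves dimension. An image has dimension at most that of its domain, and at least that of its domain minus the largest fiber dimension. A set of full dimension has nonempty interior.

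**Proof of Corollary 3.** For $n\times n$ matrices, $\dim\mathcal M\le n(\dim A+\dim B)$. Now let $n\ge D$, and take factors with rows in the affine hulls. Both have rank $D$ on a nonempty open set, where the Gram matrix determines them up to $\mathrm{GL}_D$. Thus,

$$\dim\mathcal L\ge n(\dim\operatorname{aff}A+\dim\operatorname{aff}B)-D^2 .$$

Hence $\mathcal M\ne\mathcal L$ for large $n$. □

**Proof of Corollary 4.** All the feature sets involved contain $0$ and are closed under real scaling.

In Eq. (1), take $u$ supported on one coordinate and vary one shift. Since $f$ is nonconstant, differences of such features give nonzero multiples of every coordinate vector. Thus, $\operatorname{aff}A=\mathbb R^{KR}$, and the model is non-additive. The five masks give definable sets by [18], after restricting each shift to one period if the mask is periodic. Since $\dim A\le K+R$, Corollary 3 proves (a). Part (b) follows in the same way, since $\dim A=r_1+r_2-1<r_1r_2$.

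Now let $K=R=2$ with Gaussian masks, so that $a_{kl}=\frac12u_l\exp(-c_k(l-s_k)^2)$ with $c_k>0$. The Jacobian of $(\log|a_{1l}/a_{2l}|)_{l=1,2}$ with respect to $(s_1,s_2)$ has determinant $4c_1c_2(s_1-s_2)$. Hence $a$ is an interior point of $A$ whenever $u_1u_2\ne0$ and $s_1\ne s_2$. By adjusting $u_2$, we obtain interior points $a,b$ with $\langle a,b\rangle=0$.

Choose dual coordinates in which $a=e_1$ and $b=e_4$, and let $C_t=\operatorname{diag}(t,1,1,t^{-1})$. If $x_1\ne0$ and $y_4\ne0$, then

$$C_tx/(tx_1)\to a,\qquad C_t^{-\top}y/(ty_4)\to b\qquad\text{as }t\to\infty .$$

Any finite collection of such vectors is therefore moved into $A$ and $B$ without changing its Gram matrix. These Gram matrices are dense among all matrices of rank at most four. □

**Proof of Corollary 5.** By Corollary 3, both feature sets have dimension $D$, so they have nonempty interior. By Sard's theorem, each tower has a differential of rank $D$ at some point. A nonzero analytic function on a connected open set vanishes only on a null set, so this rank is attained almost everywhere. At such parameters the towers are locally open. For $C$ near the identity, nearby parameters therefore realize all the features $Ca_i$ and $C^{-\top}b_j$. □
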